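# The Exact Cost of Damping Oscillations in Inertial Primal-Dual Methods in Continuous and Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-driven damping is added to inertial methods in order to remove oscillations without losing acceleration. We determine how far this is possible. Consider a smooth strongly convex problem with linear equality constraints, and let $K$ be the product of the condition numbers of the objective and of the constraints. Among primal-dual methods with constant coefficients, arbitrary memory and damping ratio at least $\zeta<1$, the optimal time constant is of exact order
$$K^{\frac12+\frac1\pi\arcsin\zeta}.$$
It is attained by an explicit single-loop algorithm, which converges at this rate for every smooth strongly convex objective. With bounded memory, a fixed damping ratio allows no acceleration beyond a constant factor. Finally, we prove a corresponding law for forced oscillations that holds for every deterministic gradient algorithm, adaptive or not. Full acceleration forces a resonance peak logarithmic in the condition number, and this order is attained.

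**Keywords:** Primal-dual dynamics · Hessian-driven damping · Oscillation · Lower complexity bound

**Mathematics Subject Classification:** 90C25 · 37N40 · 90C60 · 30C85

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, let $A\in\mathbb R^{m\times n}$, and let $b\in\operatorname{ran}A$. We study
$$\min_x\ f(x)\quad\text{s.t.}\quad Ax=b. \tag{1}$$
Write $\kappa=L/\mu$, let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $A^\top A$, and put $K=\kappa\chi$.

Inertial primal-dual dynamics for Problem (1) were developed by Zeng et al. [2] and by Boţ and Nguyen [3]. He et al. [4] kept inertia in the primal variable only. In discrete time, Salim et al. [10] showed that the optimal number of products with $A$ and $A^\top$ is of order $\sqrt K\ln(1/\varepsilon)$. See also [11, 12].

Accelerated trajectories oscillate. The usual remedy is Hessian-driven damping, in explicit form [5, 6, 9] or implicit form [7, 8]. For Problem (1), Sun, Gao, He and Teo [1] proposed
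$$\begin{cases}\ddot x+2\sqrt\mu\,\dot x+\nabla f(y)+A^\top\lambda=0,\qquad y=x+\beta\dot x,\\ \dot\lambda=\eta(t)\big(A(y+\mu^{-1/2}\dot y)-b\big).\end{cases} \tag{2}$$
They proved rates of order $\eta(t)^{-1/2}$ and matching rates for an implicit discretization. These rates are the same for $\beta=0$ as for $\beta>0$. The reduction of oscillations, which is the purpose of $\beta$, is not quantified there.

This leads to the question of the present paper: *how fast can a method be if its oscillations must be damped by a prescribed amount?* Trade-offs between speed and sensitivity to noise have been studied for momentum methods [13, 14]. We know of no sharp answer for oscillations.

We measure free oscillations by the damping ratio $\zeta\in[0,1]$, where $\zeta=1$ means that no mode oscillates. We measure speed by a time constant $\mathcal T$ that is invariant under a change of time unit. Put
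$$\nu(\zeta)=\frac12+\frac{\arcsin\zeta}{\pi}.$$
Our contributions are the following.

- **The continuous time level.** Every system with constant coefficients satisfies $\mathcal T\gtrsim K^{\nu(\zeta)}$, whatever its order. If it stores $p$ vectors, then also $\mathcal T\gtrsim_p\zeta^{4p-2}K$. For unconstrained problems and fixed $p$, the optimal $\mathcal T$ has exact order $\max\{\sqrt\kappa,\zeta^{2p-2}\kappa\}$. Consequently, Hessian-driven damping is optimal among second-order systems, but at full acceleration it gives only $\zeta\asymp\kappa^{-1/4}$.

- **The discrete time level.** The same lower bounds hold. For each $\zeta<1$, we construct an algorithm with $\mathcal T\lesssim K^{\nu(\zeta)}$. It uses one gradient and one product with each of $A$ and $A^\top$ per iteration, and its rate holds globally for nonquadratic $f$. The largest damping ratio compatible with full acceleration is therefore of order $1/\ln K$.

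- **Arbitrary algorithms.** A deterministic gradient algorithm with resonance at most $\Lambda$ has time constant at least $\frac15\kappa^{\pi/(2\pi-2\arcsin(1/\Lambda))}$. Variable coefficients, restarts and adaptive steps cannot avoid this bound. The exponent is optimal for every $\Lambda>1$.

Several ideas come from earlier work. The link between fractional powers and phase margin goes back to Bode [15]. Conformal methods for gain margins are due to Tannenbaum and Khargonekar [16], and were applied to the heavy ball method in [17]. Our interlacing products are the filters of Oustaloup et al. [18]. Yarotsky [19] used fractional powers and their rational approximations to accelerate stochastic gradient descent on quadratics. System (10) below is a continuous form of aggregated momentum, which Lucas et al. [20] introduced to reduce oscillations. Our averaging step is of Mann type [21]. Section 5 uses Nemirovsky's resisting oracle [23] and polynomial bounds on complex spectra, as in [24].

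Section 2 gives the definitions and two lemmas on rational functions. Section 3 proves the lower bounds and studies systems of fixed order. Section 4 constructs the optimal algorithm. Section 5 treats arbitrary algorithms.

## 2 Preliminaries

Fix $\kappa\ge4$ and $\chi\ge1$. After rescaling, an *instance* is a problem (1), in any dimension, with $L=1$, $\mu=1/\kappa$, and all nonzero eigenvalues of $A^\top A$ in $[\sigma,1]$, where $\sigma=1/\chi$. We allow $A=0$. Let $x^*$ be the solution, and let $\lambda^*$ be the multiplier in $\operatorname{ran}A$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$.

**Definition 2.1.** A *stationary method with memory $p$* has a state $\xi\in(\mathbb R^n)^p$ and the form
$$\mathcal D\xi=M\xi+B\binom gv,\qquad \binom yu=C\xi+E\binom gv,\qquad g=\nabla f(y),\quad v=A^\top(Au-b). \tag{3}$$
Here $\mathcal D\xi$ is $\dot\xi$ in continuous time and $\xi_{k+1}-\xi_k$ in discrete time. The real matrices $M,B,C,E$ have sizes $p\times p$, $p\times2$, $2\times p$ and $2\times2$. They act blockwise and may depend on $\kappa$ and $\chi$, but not on the instance. The matrix $E$ is strictly upper or strictly lower triangular. We require that $y\to x^*$ and $Au\to b$ on every quadratic instance, when the method starts from $\xi=0$.

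Dual variables enter through $A^\top\lambda$. For example, System (2) with constant $\eta$ has the form (3) with $\xi=(x,\dot x,A^\top\lambda)$.

On a quadratic instance, (3) reads $\mathcal D\xi=J\xi+\text{const}$. Let $\mathcal S$ be the set of nonzero eigenvalues of $J$, over all quadratic instances. For $f\in C^2$, the linearization at the solution is one of these matrices $J$. Put
$$\mathcal C_\zeta=\{w\in\mathbb C:\operatorname{Re}w\ge\zeta|w|\}.$$

**Definition 2.2.** In continuous time, the method has *damping ratio at least $\zeta$* if $-\mathcal S\subset\mathcal C_\zeta$. Its *time constant* is the stiffness ratio
$$\mathcal T=\sup_{s\in\mathcal S}|s|\Big/\inf_{s\in\mathcal S}(-\operatorname{Re}s).$$
In discrete time, it has damping ratio at least $\zeta$ if each $z\in1+\mathcal S$ is zero or equals $e^{-w}$ with $w\in\mathcal C_\zeta$. Its time constant is
$$\mathcal T=\Big(1-\sup_{z\in1+\mathcal S}|z|\Big)^{-1}.$$

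If $z=e^{-w}$ with $w\in\mathcal C_\zeta$, then $1-z=\int_0^1we^{-tw}dt$, and so
$$\zeta|1-z|\le1-|z|\le\operatorname{Re}(1-z). \tag{4}$$
Thus $-\mathcal S\subset\mathcal C_\zeta$ in discrete time as well.

**Lemma 2.1.** *Let $P_0,P_1$ be real monic polynomials of degree $d$ with $\lim_{s\to0}P_0(s)/P_1(s)=K>1$. Let $0<r\le R$. Suppose that every nonzero root of every convex combination of $P_0$ and $P_1$ lies in*
$$\Sigma=\{s:\ r\le|s|\le R,\ -s\in\mathcal C_\zeta\}.$$
*Then*
$$\frac Rr\ge\frac{K^{\nu(\zeta)}}{324},\qquad\text{and, if }\zeta>0,\qquad \frac Rr\ge e^{-16d}\zeta^{2d-2}K.$$

*Proof.* Put $F=P_0/P_1$ and $\nu=\nu(\zeta)$. We have $F(0)=K$ and $F(\infty)=1$. Outside $\Sigma$, the function $F$ is finite and omits $(-\infty,0]$. Hence $h=\operatorname{Re}\sqrt F$ is positive and harmonic there.

We apply Harnack's inequality in three domains: the disc $|s|<r$, the sector $|\arg s|<\pi\nu$, and the region $|s|>R$ including infinity. The map $s\mapsto s^{1/(2\nu)}$ sends the sector onto a half-plane. Therefore
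$$\sqrt K=h(0)\le3h(r/2)\le3(4R/r)^{1/(2\nu)}h(2R)\le9(4R/r)^{1/(2\nu)}.$$
Since $\nu\le1$, the first bound follows.

For the second bound, cancel common factors and write
$$F(s)=\prod_{i=1}^{2d'}(s-s_i)^{-\epsilon_i},\qquad d'\le d,\quad s_i\in\Sigma,\quad\epsilon_i=\pm1,\quad\sum_i\epsilon_i=0.$$
Order the numbers $t_i=\ln|s_i|$ increasingly, and put
$$j(t)=\sum_{t_i<t}\epsilon_i,\qquad \omega(t)=\sum_ie^{-|t-t_i|}.$$
Then
$$\ln K=\int_{\ln r}^{\ln R}j(t)\,dt,\qquad\int_{\mathbb R}\omega(t)\,dt\le4d. \tag{5}$$

Fix $t\notin\{t_i\}$, and move $s$ along the circular arc from $e^t$ to $e^{t+i\psi}$, where $0<\psi<\pi\nu$. Write $s-s_i$ as $s(1-s_i/s)$ if $t_i<t$, and as $-s_i(1-s/s_i)$ otherwise. The argument of the factor in parentheses changes by at most $\pi e^{-|t-t_i|}$. The argument of $F$ starts at $0$ and stays in $(-\pi,\pi)$. Letting $\psi\to\pi\nu$, we obtain
$$\nu j(t)\le1+\omega(t).$$
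Since $\nu\ge\frac12+\frac\zeta\pi$, this gives $j-1\le4\omega$ where $j\ge3$, and $\omega\ge2\zeta/\pi$ where $j=2$.

The equality $j=2$ can hold on $I=(t_i,t_{i+1})$ only for $i=2,4,\dots,2d'-2$. So there are at most $d-1$ such intervals. On each of them, $\omega$ is a combination of $e^t$ and $e^{-t}$. If $t_I$ is the midpoint, then
$$\int_I\omega=2\sinh(|I|/2)\,\omega(t_I)\ge\frac{2\zeta}\pi\big(e^{|I|/2}-1\big).$$
Thus $e^{|I|/2}\le\zeta^{-1}(1+2\int_I\omega)$, and so $|I|\le2\ln(1/\zeta)+4\int_I\omega$. Substituting these estimates into (5) gives
$$\ln K\le\ln(R/r)+2(d-1)\ln(1/\zeta)+16d.\qquad\square$$

Our constructions use the interlacing products
$$\Pi(s)=\prod_{j=1}^N\frac{s+a_j}{s+\bar a_j},\qquad0<a_1<\bar a_1<\dots<a_N<\bar a_N.$$
By interlacing, the residues of $\Pi$ are negative and those of $1/\Pi$ are positive. Put $U=\bigcup_j[\ln a_j,\ln\bar a_j]$. If $\psi=\arg s\in(0,\pi)$, differentiation of $\arg(s+e^t)$ gives
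$$\arg\Pi(s)=\int_Uk_s(t)\,dt,\qquad k_s(t)=\frac{\sin\psi}{2\cosh(t-\ln|s|)+2\cos\psi}. \tag{6}$$
The kernel $k_s$ is positive and unimodal. Its integral over $\mathbb R$ is $\psi$, and its total variation is $\tan(\psi/2)$.

**Lemma 2.2.** *Let $0<\gamma<1$, $\frac12\le\alpha_0\le1$ and $\frac\pi2\le\psi_0<\pi$. Put $N=\lceil2\ln^2(4/\gamma)\tan(\psi_0/2)\rceil$. There exist a number $\delta\in[\gamma^{1/\alpha_0}/44,1)$, positive weights $w_1,\dots,w_N$ with sum $1$, and distinct $\theta_1,\dots,\theta_N\in(0,1)$ with the following properties. Define*
$$\rho=\frac1{1+\delta},\qquad\Psi(z)=\sum_{j=1}^N\frac{w_j\theta_j}{z-1+\theta_j},\qquad Q(z)=1-(1-\gamma)\Psi(z).$$

(i) *$1-\theta_j<\rho$ for all $j$, and $Q(\rho)>0$.*

(ii) *If $z\ne0,\rho$ and $|\arg(1+\delta-1/z)|\le\psi_0$, then $Q(z)\ne0$ and $|\arg Q(z)|<\alpha_0\psi_0$.*

*Proof.* Let $\Theta=\ln(4/\gamma)>1$, and define $\alpha$ by $1/\alpha=1/\alpha_0+1/\Theta$. Then $\alpha\ge\frac13$ and $\alpha_0-\alpha\ge1/(6\Theta)$. For $0<\delta<1$, put
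$$\ell=N^{-1}\ln(1/\delta),\qquad a_j=\delta e^{(j-1)\ell},\qquad\bar a_j=a_je^{\alpha\ell}.$$
Then $\Pi(0)=\delta^\alpha$. Since $\bar a_j\le a_{j+1}$ and $a_{N+1}=1$, telescoping gives $\Pi(\delta)\le2\delta^\alpha$ and $\Pi(1+\delta)\ge\frac12$.

The ratio $\Pi(\delta)/\Pi(1+\delta)$ is continuous in $\delta$. It is at most $4\delta^\alpha$, and it tends to $1$ as $\delta\to1$. Choose $\delta$ so that it equals $\gamma$. Then
$$\delta\ge e^{-\Theta/\alpha}\ge\gamma^{1/\alpha_0}/44,\qquad\ell\le3\Theta/N.$$

Set $Q(z)=\Pi(1+\delta-1/z)/\Pi(1+\delta)$, so that $Q(1)=\gamma$ and $Q(\rho)>0$. By partial fractions, $1-Q(z)$ is a positive combination of the functions $((1+\delta+\bar a_j)z-1)^{-1}$. This gives the stated form of $Q$, with $1-\theta_j=(1+\delta+\bar a_j)^{-1}$, and proves (i).

The set $U$ is contained in an $\ell$-periodic set $U'$ with one interval of length $\alpha\ell$ per period. The function $\mathbf 1_{U'}-\alpha$ has a primitive bounded by $\ell/8$. For $0<\arg s\le\psi_0$, integration by parts in (6) therefore yields
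$$0<\arg\Pi(s)\le\alpha\psi_0+\frac\ell8\tan\frac{\psi_0}2\le\alpha\psi_0+\frac3{16\Theta}<\alpha_0\psi_0.$$
Conjugation, and positivity of $\Pi$ on the positive axis, give (ii). $\square$

## 3 The Continuous-Time Dynamics and the Lower Bounds

We first show that the characteristic polynomials of any stationary method contain a segment to which Lemma 2.1 applies. The argument covers continuous and discrete time together.

**Proposition 3.1.** *For every stationary method with memory $p$, there are real monic polynomials $P_0,P_1$ of degree $2p$ such that $P_0(s)/P_1(s)\to K$ as $s\to0$, and every convex combination of them equals $\det(sI-J)$ for some quadratic instance. If only instances with $A=0$ are used, the same holds with degree $p$ and limit $\kappa$.*

*Proof.* First let $n=1$, $f(x)=\frac h2x^2-cx$, $A^\top A=w$ and $A^\top b=e$. Put $\Delta=\operatorname{diag}(h,w)$. Since $\det(I-E\Delta)=1$, the characteristic polynomial is
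$$D_{h,w}(s)=\det\begin{pmatrix}sI-M&-B\Delta\\-C&I-E\Delta\end{pmatrix}=\det(sI-M)\det(I-G(s)\Delta), \tag{7}$$
where $G(s)=C(sI-M)^{-1}B+E$. It is affine in $h$ and affine in $w$.

The transfer matrix from $(c,e)$ to $(y,u)$ is $T_\Delta=-(I-G\Delta)^{-1}G$. By (7),
$$D_{h',w'}/D_{h,w}=\det\big(I+T_\Delta\operatorname{diag}(h'-h,\,w'-w)\big).$$
By Abel's final value theorem, the limit of an entry of $T_\Delta(s)$ as $s\downarrow0$ is the limit of the corresponding response to a constant input, whenever the latter exists.

For $(h,w)=(\mu,0)$ we have $y\to\kappa c$, so $(T_\Delta)_{11}(0)=\kappa$. For $(h,w)=(1,\sigma)$, both $y$ and $u$ tend to $\chi e$, so both rows of $T_\Delta(0)$ equal $(0,\chi)$. Therefore
$$D_{1,0}/D_{\mu,0}\to\kappa,\qquad D_{\mu,1}/D_{1,\sigma}\to\chi\qquad\text{as }s\to0. \tag{8}$$
The pair $D_{1,0},D_{\mu,0}$ proves the assertion for $A=0$.

In general, take
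$$P_0=D_{\mu,1}D_{1,0},\qquad P_1=D_{1,\sigma}D_{\mu,0}.$$
Their ratio tends to $K$ by (8). Consider the instances with $n=2$ and
$$A^\top A=\operatorname{diag}(w,0),\qquad\nabla^2f=\mu I+(1-\mu)aa^\top,\qquad a=(\sqrt t,\sqrt{1-t})^\top,$$
where $\sigma\le w\le1$ and $0\le t\le1$. The analogue of the block matrix in (7) is a rank-one perturbation of a direct sum over the two coordinates. By the matrix determinant lemma, its determinant is affine in $(a_1^2,a_2^2)$. Evaluating at $t=0$ and $t=1$, we find that it equals
$$t\,D_{1,w}D_{\mu,0}+(1-t)\,D_{\mu,w}D_{1,0}=D_{1,0}D_{\mu,0}+tw\,X+(1-t)w\,Y,$$
where the polynomials $X,Y$ do not depend on $t$ or $w$. Given $\theta\in[0,1]$, choose $w=\theta\sigma+1-\theta$ and $t=\theta\sigma/w$. The last expression is then $\theta P_1+(1-\theta)P_0$. $\square$

**Theorem 3.1.** *In continuous or discrete time, every stationary method with memory $p$ and damping ratio at least $\zeta$ satisfies*
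$$\mathcal T\ge\frac{K^{\nu(\zeta)}}{648},\qquad\mathcal T\ge\frac12e^{-32p}\zeta^{4p-2}K. \tag{9}$$
*If Definitions 2.1 and 2.2 are restricted to instances with $A=0$, then $\mathcal T\ge\kappa^{\nu(\zeta)}/648$, and $\mathcal T\ge\frac12e^{-16p}\zeta^{2p-2}\kappa$ for $\zeta>0$.*

*Proof.* We may assume that $\mathcal T<\infty$. Apply Lemma 2.1 to the polynomials of Proposition 3.1. In continuous time, take $r=\inf_{\mathcal S}(-\operatorname{Re}s)$ and $R=\sup_{\mathcal S}|s|$. In discrete time, use (4) and take $r=1/\mathcal T$ and $R=2$. In both cases $R/r\le2\mathcal T$. $\square$

**Remark 3.1.** For $\zeta=1$, the first bound is $\mathcal T\ge K/648$, whatever the memory. The second bound applies to System (2) with constant $\eta$ and $p=3$. It shows that no choice of constant coefficients gives both a fixed damping ratio and $\mathcal T=o(K)$. More generally, a polynomial speed-up at fixed $\zeta>0$ requires $p\gtrsim\ln K$.

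We now show that the dependence on memory is sharp when $A=0$. Let $p\ge2$ and $\ell>0$. For $1\le j\le p-1$, put
$$\bar a_j=e^{-(p-1-j)(\ell+1)},\qquad a_j=e^{-\ell}\bar a_j,$$
and write $1/\Pi(s)=1+\sum_jc_j/(s+a_j)$, where $c_j>0$. Consider
$$\dot y=-\nabla f(y)-\sum_{j=1}^{p-1}c_jv_j,\qquad\dot v_j=-a_jv_j+\nabla f(y). \tag{10}$$
For $p=2$, this is a first-order form of the implicitly damped equation $\ddot x+a_1\dot x+\nabla f(x+\dot x)=0$.

**Theorem 3.2.** *Let $A=0$ and $0<\zeta<1/17$. Choose $\ell$ so that*
$$\Gamma:=e^{(p-1)\ell}=\min\{\sqrt\kappa,\ (17\zeta)^{2-2p}\}.$$
*Then System (10) has damping ratio at least $\zeta$, and*
$$\mathcal T\le8e^p\max\{\sqrt\kappa,\ (17\zeta)^{2p-2}\kappa\}.$$
*For every instance, quadratic or not, $f(y(t))-f(x^*)=\mathcal O\big(\exp(-\tfrac12e^{-p}\Gamma t/\kappa)\big)$.*

*Proof.* Note that $\Gamma=1/\Pi(0)=1+\sum_jc_j/a_j$ and $a_1=e^{2-p}/\Gamma$. Put
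$$g=\nabla f(y),\qquad\epsilon=a_1/2,\qquad q=y-x^*-\sum_j\frac{c_j}{a_j}v_j,$$
so that $\dot q=-\Gamma g$. Introduce the energy
$$\mathcal E=f(y)-f(x^*)+\frac12\sum_jc_j\Big(1-\frac\epsilon{a_j}\Big)\|v_j\|^2+\frac\epsilon{2\Gamma}\|q\|^2.$$
The terms $\langle g,v_j\rangle$ cancel on differentiation, and
$$\begin{aligned}\dot{\mathcal E}&=-\|g\|^2-\sum_jc_j(a_j-\epsilon)\|v_j\|^2-\epsilon\langle g,y-x^*\rangle\\&\le-\epsilon\Big(f(y)-f(x^*)+\sum_jc_j\|v_j\|^2+\frac\mu2\|y-x^*\|^2\Big).\end{aligned}$$
By Cauchy–Schwarz, $\|q\|^2\le2\|y-x^*\|^2+2\Gamma\sum_j(c_j/a_j)\|v_j\|^2$. Hence
$$\mathcal E\le f(y)-f(x^*)+\sum_jc_j\|v_j\|^2+\frac\epsilon\Gamma\|y-x^*\|^2.$$
Since $\Gamma^2\le\kappa$, we obtain
$$\dot{\mathcal E}\le-\tfrac12\min\{a_1,\mu\Gamma\}\,\mathcal E\le-\tfrac12e^{-p}(\Gamma/\kappa)\,\mathcal E.$$
This proves the rate. On quadratic instances, $\mathcal E$ is a positive definite quadratic form. So $-\operatorname{Re}s\ge\frac14e^{-p}\Gamma/\kappa$ on $\mathcal S$.

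Each $s\in\mathcal S$ solves $s\Pi(s)=-h$ for some $h\in[\mu,1]$. Since $\sum_jc_j=\sum_j(\bar a_j-a_j)\le1$, we have $|1/\Pi(s)|\le2$ for $|s|\ge2$. Thus $|s|\le2$ on $\mathcal S$, and the bound on $\mathcal T$ follows.

Finally, let $s\in\mathcal S$ have argument $\psi\in(0,\pi)$. By (6), $\psi+\int_Uk_s=\pi$, that is,
$$2\psi-\pi=\int_{\mathbb R\setminus U}k_s>0.$$
If $\psi>3\pi/4$, then $-\cos\psi>\zeta$. Otherwise $k_s(t)\ge e^{-|t-\ln|s||}/(2\sqrt2)$. The complement of $U$ contains a unit interval lying within distance $\ell/2+1$ of $\ln|s|$. Hence $2\psi-\pi\ge e^{-\ell/2}/8$, and
$$-\cos\psi\ge\sin(e^{-\ell/2}/16)\ge e^{-\ell/2}/17\ge\zeta.\qquad\square$$

For $\zeta\ge1/17$, we can use the gradient flow, which has $\mathcal T=\kappa$ and damping ratio $1$. Theorems 3.1 and 3.2 then give the following.

**Corollary 3.1.** *Let $A=0$ and fix $p\ge2$. Up to factors depending only on $p$, the least time constant of a continuous-time method with memory at most $p$ and damping ratio at least $\zeta>0$ is*
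$$\max\{\sqrt\kappa,\ \zeta^{2p-2}\kappa\}.$$
*The largest damping ratio compatible with $\mathcal T=\mathcal O(\sqrt\kappa)$ is of order $\kappa^{-1/(4p-4)}$.*

**Remark 3.2.** For $A=0$, the modes of System (2) solve $s^2+(2\sqrt\mu+\beta h)s+h=0$ with $h\in[\mu,1]$. The damping ratio is $\kappa^{-1/2}$ for $\beta=0$, and $\sqrt2\,\kappa^{-1/4}$ for $\beta=1$. In both cases $\mathcal T\asymp\sqrt\kappa$. This is the benefit of Hessian-driven damping, and Corollary 3.1 shows that no accelerated second-order system improves its order.

## 4 The Damped Inertial Primal-Dual Algorithm

We start from a fully accelerated iteration and apply it to a weighted average of its own past outputs. The weights of Lemma 2.2 move all modes into the prescribed sector, and convexity of the energy preserves global convergence.

Put $\tau=\sqrt{\kappa/\chi}$ and $\vartheta=1/(4+4\tau)$. On $\mathbb R^n\times\mathbb R^n\times\operatorname{ran}A$, define $\mathcal B(x,u,\lambda)=(x^+,u^+,\lambda^+)$ by
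$$\begin{aligned}y&=(1-\vartheta)x+\vartheta u,\\ \lambda^+&=\lambda+(Au-b)/(4\tau),\\ u^+&=(1+\tau\mu)^{-1}\big[u-\tau\big(\nabla f(y)-\mu y+A^\top(2\lambda^+-\lambda)\big)\big],\\ x^+&=(1-\vartheta)x+\vartheta u^+.\end{aligned} \tag{11}$$
This combines Nesterov's averaging with a Chambolle–Pock step [22], and is related to the methods of [11, 12]. We claim no novelty for its rate. What we need is that its energy is convex.

**Proposition 4.1.** *Put $\gamma=1/(1024\sqrt K)$ and $V(u,\lambda)=\tau^{-1}\|u\|^2+4\tau\|\lambda\|^2$. For every instance, there is a quadratic form $W$ with $\frac15V\le W\le V$ such that the convex function*
$$\mathcal E(x,u,\lambda)=\vartheta^{-1}\big(\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)\big)+W(u-x^*,\lambda-\lambda^*)$$
*satisfies $\mathcal E\circ\mathcal B\le(1-8\gamma)\mathcal E$.*

The proof is in the Appendix. Let $\mathcal R=\frac34\mathrm{Id}+\frac14\mathcal B$.

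> **Algorithm 1: Primal-dual algorithm with prescribed damping ratio $\zeta\in[0,1)$**
>
> **Initialization.** Take $N,\delta,w_j,\theta_j$ from Lemma 2.2, with $\gamma=1/(1024\sqrt K)$, $\psi_0=\pi\nu(\zeta)$ and $\alpha_0=1/(2\nu(\zeta))$. Choose $x_0$, and set $Z_0^j=(x_0,x_0,0)$ for $1\le j\le N$.
>
> **For** $k=0,1,\dots$
>
> **Step 1.** Form $\bar Z_k=(x_k,u_k,\lambda_k)=\sum_jw_jZ_k^j$.
>
> **Step 2.** Compute $\mathcal R(\bar Z_k)$ from (11).
>
> **Step 3.** Set $Z_{k+1}^j=(1-\theta_j)Z_k^j+\theta_j\mathcal R(\bar Z_k)$ for $1\le j\le N$.

The next proposition holds for any map $\mathcal R$ and any parameters in Lemma 2.2. Write $\mathcal A$ for the map $(Z_k^j)_j\mapsto(Z_{k+1}^j)_j$.

**Proposition 4.2.**

(i) *Let $\mathcal E\ge0$ be convex with $\mathcal E\circ\mathcal R\le(1-\gamma)\mathcal E$. Put $m_j=\theta_j/(\rho-1+\theta_j)$ and $\mathcal V=\max_j\mathcal E(Z^j)/m_j$. Then $\mathcal V$ is convex, $\mathcal E(\bar Z)\le\mathcal V/(1-\gamma)$, and $\mathcal V\circ\mathcal A\le\rho\mathcal V$.*

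(ii) *Let $\mathcal R$ be affine. Every eigenvalue $z$ of the linear part of $\mathcal A$ either equals some $1-\theta_j$, or satisfies $\varrho\Psi(z)=1$ for an eigenvalue $\varrho$ of the linear part of $\mathcal R$.*

*Proof.* (i) Lemma 2.2(i) gives $m_j>0$ and $(1-\gamma)\Psi(\rho)<1$. By convexity,
$$\mathcal E(\bar Z)\le\sum_jw_jm_j\mathcal V=\Psi(\rho)\mathcal V\le\mathcal V/(1-\gamma).$$
Thus $\mathcal E(\mathcal R\bar Z)\le\mathcal V$. By convexity again, the updated $Z^j$ has energy at most $((1-\theta_j)m_j+\theta_j)\mathcal V=\rho m_j\mathcal V$.

(ii) Let $R$ be the linear part of $\mathcal R$. An eigenvector satisfies $(z-1+\theta_j)Z^j=\theta_jR\bar Z$ for all $j$. If no factor on the left vanishes, then $\bar Z\ne0$ and $\bar Z=\Psi(z)R\bar Z$. $\square$

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for every $\zeta\in[0,1)$. Algorithm 1 is a stationary method with memory $\mathcal O((1-\zeta)^{-1/2}\ln^2K)$, damping ratio at least $\zeta$, and*
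$$\mathcal T\le CK^{\nu(\zeta)}.$$
*For every instance, quadratic or not, the quantities*
$$|f(x_k)-f(x^*)|,\qquad\|Ax_k-b\|,\qquad\|x_k-x^*\|,\qquad\|\lambda_k-\lambda^*\|$$
*are $\mathcal O\big(\exp(-ckK^{-\nu(\zeta)})\big)$. The same statements hold for the continuous-time system $\dot\xi=\mathcal A(\xi)-\xi$, with $t$ in place of $k$.*

*Proof.* Write $\nu=\nu(\zeta)$. Lemma 2.2 gives $\delta\ge K^{-\nu}/(44\cdot2^{20})$. By Proposition 4.1 and convexity, $\mathcal E\circ\mathcal R\le(1-2\gamma)\mathcal E$. Hence $\mathcal E(\bar Z_k)=\mathcal O(\rho^k)$ by Proposition 4.2(i). The energy controls the squared distance to $(x^*,x^*,\lambda^*)$, and $f$ is locally Lipschitz. This proves the rates.

If we store $q=A^\top\lambda$ in place of $\lambda$, the algorithm has the form (3), with $E=0$ and $p=3N$. Since $\tan(\pi\nu/2)=\sqrt{(1+\zeta)/(1-\zeta)}$, the memory bound follows.

Now fix a quadratic instance. The linear part of $\mathcal B$ preserves the subspace $q\in\operatorname{ran}A^\top$ and induces the identity on the quotient. On that subspace, it contracts a positive definite quadratic form by the factor $1-8\gamma$. Its eigenvalues there have modulus at most $1-4\gamma$. Hence every eigenvalue $\varrho$ of the linear part of $\mathcal R$ satisfies
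$$\varrho=1\qquad\text{or}\qquad|\varrho-\tfrac34|\le\tfrac14-\gamma.$$

We apply Proposition 4.2(ii). The numbers $1-\theta_j$ lie in $(0,\rho)$. The equation $\Psi(z)=1$ has the root $1$ and one root between each pair of consecutive poles. These are all its $N$ roots, so those different from $1$ also lie in $(0,\rho)$.

In the remaining case, $\varrho$ lies in the disc with diameter $[0,1-\gamma]$. Therefore
$$\operatorname{Re}Q(z)=1-\operatorname{Re}\frac{1-\gamma}{\varrho}\le0.$$
Suppose that $z\ne0$. Since $\alpha_0\psi_0=\pi/2$, Lemma 2.2 shows that $z\ne\rho$ and $|\arg(1+\delta-1/z)|>\pi\nu$. It follows that
$$1/z=1+w,\qquad w\in\delta+\mathcal C_\zeta.$$
In particular, $|z|\le\rho$. The cone $\mathcal C_\zeta$ is convex and contains the reciprocals of its nonzero elements. Thus
$$\ln(1/z)=\int_0^1\frac{dt}{t+1/w}\in\mathcal C_\zeta.$$
The damping ratio is therefore at least $\zeta$, and $\mathcal T\le(1-\rho)^{-1}\le2/\delta$.

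In continuous time, the modes are $s=z-1$. By (4), the damping ratio is again at least $\zeta$, and $\mathcal T\le2/(1-\rho)$. Finally, convexity gives
$$\mathcal V\big(\xi+h(\mathcal A\xi-\xi)\big)\le(1-h(1-\rho))\mathcal V(\xi),\qquad0<h<1.$$
Since $\mathcal V$ is locally Lipschitz, it decays at least like $e^{-(1-\rho)t}$ along the flow. $\square$

**Corollary 4.1.** *In both continuous and discrete time, the optimal time constant among stationary methods with damping ratio at least $\zeta$ is*
$$\mathcal T\asymp K^{\frac12+\frac1\pi\arcsin\zeta},$$
*with constants uniform in $\kappa$, $\chi$ and $\zeta\in[0,1)$. In particular, $\mathcal T=\mathcal O(\sqrt K)$ is achievable if and only if $\zeta=\mathcal O(1/\ln K)$.*

For example, damping ratio $1/2$ costs $K^{2/3}$, and damping ratio $1/\sqrt2$ costs $K^{3/4}$.

## 5 Forced Oscillations of Arbitrary Algorithms

An adaptive or time-varying algorithm has no modes, but we can still measure its response to forcing. In this section we count gradients only and take $A=0$. If projections onto the constraints are free, Problem (1) reduces to this case on its feasible subspace.

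An *algorithm* is any deterministic rule that chooses $y_k$ from the earlier answers $\nabla f(y_i)+d_i$, $i<k$. The sequence $(d_k)$ is the forcing. For a sequence $a=(a_k)$, put
$$\|a\|_{T,l}^2=\sum_{k=0}^le^{2k/T}\|a_k\|^2.$$

**Definition 5.1.** An algorithm has *time constant $T$ and resonance at most $\Lambda$* if there is a constant $C_0$ such that
$$\|(\nabla f(y_k))_k\|_{T,l}\le C_0\|\nabla f(0)\|+\Lambda\|d\|_{T,l} \tag{12}$$
for all $l$, all forcings, and all quadratic instances in all dimensions.

The constant $C_0$ may depend arbitrarily on $\kappa$. A method that exactly follows the minimizer of the forced problem has gain $1$. Thus $\Lambda$ measures amplification relative to the static response.

**Theorem 5.1.** *Every algorithm with time constant $T$ and resonance at most $\Lambda$, where $\Lambda\ge1$, satisfies*
$$T\ge\tfrac15\,\kappa^{\pi/(2\pi-2\arcsin(1/\Lambda))}.$$

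*Proof.* Fix $0<\phi<\arcsin(1/\Lambda)$, and put
$$a=\frac{\pi}{2\pi-2\phi},\qquad q=\frac{1-\kappa^{-a}}{1+\kappa^{-a}}.$$
We use the forcing to make the algorithm solve a nonsymmetric linear system.

*Step 1: polynomials on a lens.* Let $\Omega$ be the closure of $\{(\mu+w)/(1+w):|\arg w|\le\phi\}$. Outside $\Omega$, define
$$\omega(x)=\Big(\frac{x-\mu}{x-1}\Big)^a,\qquad\Phi=\frac{1-\omega}{1+\omega}.$$
There $\operatorname{Re}\omega>0$, so $|\Phi|<1$. Also $\Phi(\infty)=0$ and $\Phi(0)=q$. If $\deg P\le D$ and $P(0)=1$, the maximum principle for $P\Phi^D$ gives $\max_\Omega|P|\ge q^D$.

Fix $l$ and put $D=2l+2$. Choose a finite set $X\subset\Omega\cap\{\operatorname{Im}x>0\}$ with at least $D$ points, such that $\max_X|P|\ge\frac12\max_\Omega|P|$ for all real polynomials of degree at most $D$. By the minimax theorem, there is a probability vector $(r_x)$ on $X$ with $\sum_xr_x|P(x)|^2\ge q^{2D}/4$ for every such $P$ with $P(0)=1$. After averaging it with the uniform vector, we have $r_x>0$ for all $x$, and
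$$\sum_xr_x|P(x)|^2\ge q^{2D}/8. \tag{13}$$

*Step 2: instances and forcings.* Regard $\mathbb C^X$ as a real Euclidean space, and let $c=(\sqrt{r_x})_x$. Let $S$ and $H$ multiply the coordinate $x$ by $x$ and by $|x|^2/\operatorname{Re}x$, respectively.

The lens $\Omega$ lies in the disc with diameter $[\mu,1]$ and in the sector $|\arg x|\le\phi$. Hence $H$ is symmetric with spectrum in $[\mu,1]$. The operator $O=SH^{-1}$ has multipliers $e^{i\arg x}\cos(\arg x)$. Therefore
$$\|O-I\|\le\sin\phi,\qquad\|O\|\le1,\qquad\|O^{-1}\|\le1/\cos\phi.$$
For an orthogonal matrix $U$, take
$$\nabla f(y)=U^\top(HUy-O^{-1}c),\qquad d_k=U^\top(O-I)U\nabla f(y_k).$$
The answer at $y_k$ is then $U^\top(SUy_k-c)$. Since $\|d_k\|\le\sin\phi\,\|\nabla f(y_k)\|$, inequality (12) gives
$$e^{l/T}\|SUy_l-c\|\le\frac{C_0}{(1-\Lambda\sin\phi)\cos\phi}. \tag{14}$$

*Step 3: choice of $U$.* Let $E_j$ be the real span of $c,Sc,\dots,S^{j-1}c$. It has dimension $j$ for $j\le2|X|$. We arrange inductively that $Uy_k\in E_{2k+2}$ for $k\le l$.

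Suppose that this holds for all queries before $y_k$. Then the vectors $Uy_i$ and $SUy_i-c$, $i<k$, lie in $E_{2k+1}$. Choose an orthogonal $U'$ that fixes $E_{2k+1}$ pointwise and maps $Uy_k$ into $E_{2k+2}$. Replacing $U$ by $U'U$ changes no earlier answer. So it changes none of $y_0,\dots,y_k$, and the induction proceeds.

For the final $U$, we have $c-SUy_l=P(S)c$, where $P$ is real, $P(0)=1$ and $\deg P\le D$. By (13) and (14), $e^{l/T}q^{2l+2}$ is bounded as $l\to\infty$. Since $\kappa^{-a}\le\frac12$, it follows that
$$1/T\le2\ln(1/q)\le5\kappa^{-a}.$$
Now let $\phi\uparrow\arcsin(1/\Lambda)$. $\square$

The averaging of Section 4, applied to Nesterov's method, attains this exponent.

**Theorem 5.2.** *Let $0<\phi\le\pi/2$ and $0<h\le1/2$. There is an algorithm with time constant $T$ and resonance at most $\Lambda$, where*
$$T\le264\,(\kappa/h^2)^{\pi/(2\pi-2\phi)},\qquad\Lambda=\frac{1+h}{(1-h)\sin\phi}.$$
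*Without forcing, it satisfies $\|y_k-x^*\|=\mathcal O(e^{-k/T})$ on every instance, quadratic or not.*

*Proof.* Put $\gamma=h/\sqrt\kappa$, and apply Lemma 2.2 with $\psi_0=\pi/2$ and $\alpha_0=1-\phi/\pi$. Starting from zero, run the averaging of Algorithm 1 with
$$\mathcal R(x,x')=\big(y-h(\nabla f(y)+d),\ x\big),\qquad y=x+\frac{1-\gamma}{1+\gamma}(x-x').$$
For $d=0$, this is Nesterov's step for the valid smoothness constant $1/h$ and the valid strong convexity constant $h/\kappa$. Its standard one-step estimate [25] states that $\mathcal E\circ\mathcal R\le(1-\gamma)\mathcal E$ for the convex function
$$\mathcal E(x,x')=f(x)-f(x^*)+\frac h{2\kappa}\Big\|x+\frac{1-\gamma}\gamma(x-x')-x^*\Big\|^2.$$
Proposition 4.2(i) gives $\|y_k-x^*\|\le C_1\rho^{k/2}\|\nabla f(0)\|$ in the absence of forcing. The constant $C_1$ does not depend on the instance.

Take $T=3/\ln(1+\delta)\le6/\delta$. This gives the stated bound on $T$. It also bounds the unforced response by the first term in (12).

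On a quadratic instance, the forced response adds linearly to the unforced one. Consider an eigenvector of $\nabla^2f$ with eigenvalue $t/h$, so that $h/\kappa\le t\le h$. Let $x^+$ be the first component of $\mathcal R$. For the forced response, the $z$-transforms satisfy
$$\hat y=\frac{2\Psi-(1-\gamma)\Psi^2}{1+\gamma}\,\hat x^+=\frac{1-Q^2}{1-\gamma^2}\,\hat x^+,\qquad\hat x^+=(1-t)\hat y-h\hat d.$$
The transfer function from $d$ to $\nabla f(y)$ is therefore
$$-\frac{t(1-Q^2)}{(t-\gamma^2)+(1-t)Q^2}. \tag{15}$$

For $|z|\ge\rho$, we have $\operatorname{Re}(1+\delta-1/z)\ge0$. So $|\arg Q^2|\le\pi-\phi$ by Lemma 2.2. Moreover, $t-\gamma^2\ge(1-h)t>0$. The denominator of (15) thus has modulus at least
$$\sin\phi\cdot\max\{t-\gamma^2,\ (1-t)|Q|^2\}.$$
Hence (15) has no pole in $|z|\ge\rho$, and its modulus there is at most
$$\frac1{\sin\phi}\Big(\frac t{t-\gamma^2}+\frac t{1-t}\Big)\le\Lambda.$$
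Parseval's identity on the circle $|z|=e^{-1/T}$, together with causality, gives (12). $\square$

**Corollary 5.1.** *For fixed $\Lambda>1$ and $\kappa\to\infty$, the optimal time constant among all algorithms with resonance at most $\Lambda$ is*
$$\kappa^{\pi/(2\pi-2\arcsin(1/\Lambda))},$$
*up to a factor $\mathcal O(\ln^2\kappa)$. The least resonance compatible with $T=\mathcal O(\sqrt\kappa)$ has exact order $\ln\kappa$.*

*Proof.* For the first claim, use Theorem 5.1, and Theorem 5.2 with $h=1/\ln\kappa$ and $\sin\phi=(1+h)/((1-h)\Lambda)$. Then $\phi=\arcsin(1/\Lambda)+\mathcal O(1/\ln\kappa)$.

For the second, Theorem 5.1 gives $T\ge\frac15\kappa^{1/2+1/(2\pi\Lambda)}$. So $T=\mathcal O(\sqrt\kappa)$ forces $\Lambda\gtrsim\ln\kappa$. Theorem 5.2 with $h=1/2$ and $\phi=1/\ln\kappa$ attains this order. $\square$

## 6 Conclusions

We have determined the cost of damping oscillations in primal-dual methods with constant coefficients. A damping ratio $\zeta$ changes the optimal exponent of $K$ from $1/2$ to $1/2+\arcsin(\zeta)/\pi$. Hessian-driven damping is optimal among second-order systems for unconstrained problems. A polynomial speed-up at a fixed damping ratio, however, requires memory that grows at least logarithmically in $K$. A corresponding obstruction for resonance holds for every deterministic gradient algorithm.

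Our convergence rates are global, but oscillation is measured on quadratic instances. The absolute constants have not been optimized, and we have not tested Algorithm 1 numerically. Three questions remain open: the sharp dependence on memory in the presence of constraints, a resonance law that also counts products with $A$, and the optimal resonance for nonquadratic objectives.

## Appendix

*Proof of Proposition 4.1.* Replace $x,u,y,\lambda$ by their differences from $x^*,x^*,x^*,\lambda^*$. Define
$$\mathcal G(x)=\mathcal L(x^*+x,\lambda^*)-\mathcal L(x^*,\lambda^*),\qquad F(x)=\mathcal G(x)-\frac\mu2\|x\|^2.$$
Then $F$ is convex and $1$-smooth, with $F(0)=0$ and $\nabla F(0)=0$. Put
$$g=\nabla F(y),\qquad\Delta u=u^+-u,\qquad\Delta\lambda=\lambda^+-\lambda,\qquad V_\Delta=V(\Delta u,\Delta\lambda).$$
Iteration (11) becomes
$$\tau^{-1}\Delta u+A^\top\Delta\lambda=-g-\mu u^+-A^\top\lambda^+,\qquad4\tau\Delta\lambda+A\Delta u=Au^+. \tag{16}$$

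Let $\varepsilon=K^{-1/2}=\tau\mu$. Let $A^\dagger$ be the pseudoinverse of $A$, so that $\|A^\dagger\|\le\sqrt\chi$. Set
$$W_0=\tfrac12V+\langle Au,\lambda\rangle,\qquad X=\langle u,A^\dagger\lambda\rangle,\qquad W=W_0+\frac\varepsilon8X.$$
Since $\|u\|\|\lambda\|\le V/4$, we have $V/4\le W_0\le3V/4$ and $|\varepsilon X|\le V/4$. Hence $V/5\le W\le V$.

Pairing the two equations in (16) with $u^+$ and $\lambda^+$ gives
$$\begin{aligned}W_0^+-W_0&=-\langle g,u^+\rangle-\mu\|u^+\|^2-W_0(\Delta u,\Delta\lambda)\\&\le-\langle g,u^+\rangle-\mu\|u^+\|^2-\tfrac14V_\Delta.\end{aligned} \tag{17}$$

By smoothness and convexity,
$$F(x^+)\le F(y)+\vartheta\langle g,\Delta u\rangle+\tfrac12\vartheta^2\|\Delta u\|^2,$$
$$F(y)\le F(x)+\langle g,y-x\rangle,\qquad F(y)\le\langle g,y\rangle-\tfrac12\|g\|^2.$$
Combine the last two inequalities with weights $1-\vartheta$ and $\vartheta$. Using $\vartheta\tau\le\frac14$ and $\|x^+\|^2\le(1-\vartheta)\|x\|^2+\vartheta\|u^+\|^2$, we obtain
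$$\frac{\mathcal G(x^+)-\mathcal G(x)}\vartheta\le-\mathcal G(x)+\langle g,u^+\rangle-\tfrac12\|g\|^2+\tfrac\mu2\|u^+\|^2+\tfrac18V_\Delta. \tag{18}$$

Next, $AA^\dagger\lambda^+=\lambda^+$, and $A^\dagger A$ is an orthogonal projection. By (16) and Young's inequality,
$$\begin{aligned}X^+-X&=\langle\Delta u,A^\dagger\lambda^+\rangle+\langle u,A^\dagger\Delta\lambda\rangle\\&\le-\tau\langle g+\mu u^+,A^\dagger\lambda^+\rangle-\tau\langle\lambda^++\Delta\lambda,\lambda^+\rangle+\frac{\|u\|^2}{4\tau}\\&\le\tau\chi\|g+\mu u^+\|^2-\frac\tau2\|\lambda^+\|^2+\frac{\|u^+\|^2}{2\tau}+\frac12V_\Delta.\end{aligned}$$
Since $\varepsilon\tau\chi=1$ and $\varepsilon,\mu\le1$, this yields
$$\varepsilon(X^+-X)\le2\|g\|^2+\tfrac52\mu\|u^+\|^2+\tfrac12V_\Delta-\tfrac12\varepsilon\tau\|\lambda^+\|^2. \tag{19}$$

Adding (17), (18) and one eighth of (19), we get
$$\begin{aligned}\mathcal E^+-\mathcal E&\le-\mathcal G(x)-\tfrac3{16}\mu\|u^+\|^2-\tfrac1{16}\varepsilon\tau\|\lambda^+\|^2-\tfrac1{16}V_\Delta\\&\le-\mathcal G(x)-\frac\varepsilon{64}(V^++V_\Delta)\\&\le-\mathcal G(x)-\frac\varepsilon{128}V.\end{aligned}$$
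Finally, $\vartheta\ge\varepsilon/8$ and $W\le V$. So the right side is at most $-\varepsilon\mathcal E/128=-8\gamma\mathcal E$. $\square$
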